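# The Exact Escape Region for Salvo Defense of an Aircraft Against Any Number of Missiles in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the retreat stage of a Beyond Visual Range engagement, a leader aircraft is pursued by several missiles and its wingman fires one defending missile at each of them. We solve this Game of Kind for any number of missiles. The game is planar, with simple motion, point capture, equal missile speeds, a slower leader, a common launch point for the defenders, and a fixed pairing of defenders with attackers. The leader survives if and only if its Apollonius disc with respect to the launch point meets the Voronoi cell of that point among the attackers. The main step is a cooperative strategy with which the attackers capture the leader in all remaining states. We also obtain the latest time at which the salvo can be fired from a fixed point. Counterexamples show that the criterion can fail when defenders may change their assignment, and in three dimensions. With separate launch points, survival can require the leader to use feedback.

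## I. Introduction

An aircraft that can count on a wingman may enter regions from which it could not return alone. To plan such a maneuver, a team needs to know exactly where the wingman's protection ends. Against intelligent opponents, this is a Game of Kind in the sense of Isaacs [2].

The answer is known for one attacking missile and one defending missile of the same speed. The barrier is a branch of a hyperbola [3], and the strategies on its two sides are studied in [4]–[6]. A second defender against a single attacker is considered in [7]. Larger target defense games are commonly split into one-on-one games [8], [9]. Exact conditions for many faster pursuers are available when the evader must reach a fixed set and the pursuers cannot be destroyed [10], [11]. These results do not cover a single maneuvering aircraft that must cooperate with several defenders at once.

That problem was posed by Garcia, Casbeer, Tran, and Pachter [1] as the retreat stage of a Beyond Visual Range (BVR) conflict. They restrict the leader to a constant heading and intersect the sets of headings that are safe against each of two attackers. This gives a sufficient condition for survival. They leave open how a freely maneuvering leader should cooperate with both defenders, and they defer the case in which the attackers win.

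This paper settles the survival question for any number $N$ of attackers and any speed ratio $\alpha<1$. We assume planar simple motion, point capture, equal missile speeds, a common launch point, and a fixed pairing. We prove that if no constant heading is safe, then the attackers can force capture against every behavior of the leader and the defenders. To our knowledge, this is the first exact winning condition for active defense of a maneuvering target with more than one attacker–defender pair.

The difficulty is that the defenders can split up and offer the leader several routes to safety. An attacker that covers one route may uncover another, and it must also avoid being intercepted. We show that this dilemma defeats the attackers in three closely related games. In the planar salvo game it can be avoided. Each attacker is replaced by the ray that extends from it away from its own defender. With respect to these rays, there is only one most dangerous route.

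Section II describes the conflict. Section III formulates and solves the Game of Kind. Section IV treats delayed launch and the limits of the solution. Examples and conclusions are in Sections V and VI, and the proofs are collected in the appendices.

## II. The Retreat Conflict

The blue leader $T$ has completed its attack, and the red team has fired missiles $A_1,\dots,A_N$ at it from arbitrary positions. The blue wingman, located at $W$, answers with a salvo $D_1,\dots,D_N$. Defender $D_i$ is locked on to attacker $A_i$. The retreat stage of [1] is the case $N=2$.

All $2N+1$ players maneuver freely. In particular, the leader may turn, wait, or try to meet its defenders one after another. Unlike [1], we treat the speeds as upper bounds.

## III. The Salvo Game

### A. Problem Formulation

The players move in $\mathbb R^2$ according to

$$\dot T=v,\qquad \dot A_i=a_i,\qquad \dot D_i=d_i, \tag{1}$$

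with measurable controls satisfying $|v|\le\alpha$, $|a_i|\le 1$, and $|d_i|\le1$, where $0<\alpha<1$. Initially $A_i\ne T$ and $A_i\neq D_i$. A *salvo state* is one in which $D_1=\dots=D_N=W$.

Attacker $A_i$ is intercepted when $A_i=D_i$, and both missiles are then removed. The leader is captured when it coincides with an attacker that has not been intercepted at or before that instant. Red wins if capture occurs in finite time. Otherwise blue wins. Strategies are nonanticipative, and a winning strategy must succeed against every control of the other team.

### B. Solution of the Game of Kind

For a salvo state, define the Apollonius disc and the Voronoi cell

$$\mathcal C=\{x:|x-T|\le\alpha|x-W|\},\qquad \mathcal V=\{x:|x-W|\le|x-A_i|\ \text{for all } i\}.$$

**Theorem 1.** *Consider the planar game (1) from a salvo state, with any $N\ge1$ and any $\alpha\in(0,1)$.*

*(a) If $\mathcal C\cap\mathcal V\ne\emptyset$, blue wins. The leader flies on a constant heading to a point of $\partial\mathcal C\cap\mathcal V$, where all the defenders join it. If $\mathcal C$ meets the interior of $\mathcal V$, blue can also keep every attacker at least a fixed positive distance from the leader.*

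*(b) If $\mathcal C\cap\mathcal V=\emptyset$, red wins, within a time that is bounded independently of blue's controls.*

*Proof.* See Appendix B.

Part (a) is essentially the heading condition of [1], combined with the rendezvous idea of [6]. The new statement is (b). In explicit form, blue wins exactly when

$$\operatorname{dist}\Big(\frac{T-\alpha^2W}{1-\alpha^2},\ \mathcal V\Big)\le\frac{\alpha|T-W|}{1-\alpha^2}. \tag{2}$$

Thus one projection onto a convex polygonal region decides a game with $4N+2$ state variables.

On the barrier, $\mathcal C$ touches $\mathcal V$ on an edge or at a vertex. Contact on an edge gives the one-pair hyperbola $|T-W|-|T-A_i|=\alpha|A_i-W|$ of [3]. Contact at a vertex $c$ gives the circle $|T-c|=\alpha|c-W|$. The circular arcs are the part of the barrier created by cooperation between attackers.

**Corollary 1.** *If red wins from a salvo state, then at most two of its attackers are needed.*

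*Proof.* The cell $\mathcal V$ is an intersection of half-planes that all contain $W$. By Helly's theorem, $\mathcal C$ and at most two of them have empty intersection. Apply Theorem 1 to the corresponding pairs. $\square$

Reductions of this type for reach-avoid games are studied in [12].

### C. Cooperative Strategy of the Attackers

In this subsection the defenders may start anywhere. The *shadow* of $A_i$ is the ray

$$R_i=\{D_i+s(A_i-D_i):s\ge1\}.$$

If $Z\in R_i$, then $A_i=(1-\theta)D_i+\theta Z$ for some $\theta\in(0,1]$. By holding $\theta$ fixed, the attacker can move $Z$ in any direction at unit speed, whatever $D_i$ does. Every point of the shadow therefore acts as a virtual attacker. Keeping a missile on a line determined by other players is familiar from line-of-sight guidance for defenders [13].

Let $B(x,\rho)$ be the closed disc with center $x$ and radius $\rho\ge0$. We call it

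- *reachable* if $|x-T|\le\alpha\rho$;
- *free* if it is reachable and $|x-A_i|\ge\rho$ for all $i$;
- *clear* if it is reachable and $\operatorname{dist}(x,R_i)\ge\rho$ for all $i$.

A free disc represents a rendezvous. The leader can be at $x$ at time $\rho$, any defender in the disc can join it, and no attacker can arrive earlier.

Let $\mathcal F$ be the union of the free discs and $\mathcal U$ the union of the clear discs. Then $T\in\mathcal U\subset\mathcal F$. Both sets are compact, since a free disc has $(1-\alpha)\rho\le|T-A_1|$.

**Theorem 2.** *Consider the planar game (1) with arbitrary initial defender positions. If a line strictly separates all the defenders from $\mathcal U$, then red wins, within a time that is bounded independently of blue's controls. Red does not need to know blue's current velocities.*

*Proof.* See Appendix B.

We now describe the strategy. Let $\operatorname{ht}(y)$ be the signed distance of $y$ from the separating line, positive on the side of $\mathcal U$. The line stays fixed during play. For the current state, put

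$$\Psi=\min\{\operatorname{ht}(x)-\rho: B(x,\rho)\text{ is clear}\}. \tag{3}$$

A minimizer is called a *lowest disc*. Write $\Psi(0)=2\varepsilon>0$, set $\delta=(1-\alpha)\varepsilon/6$, and choose a small sampling period $h$.

*Phase 1.* At each sampling time, pass to Phase 2 if $\operatorname{dist}(T,R_i)<\delta$ for some $i$. Otherwise compute the lowest disc $B(x^*,\rho^*)$, which will be shown to be unique. Let $Z_i$ be the point of $R_i$ nearest to $x^*$, and let $q_i$ be the unit vector from $Z_i$ to $x^*$. Until the next sampling time, use

$$a_i=(1-\theta_i)d_i+\theta_iq_i,\qquad \theta_i=\begin{cases}|A_i-D_i|/|Z_i-D_i|,&|Z_i-D_i|\ge\varepsilon/2,\\ 0,&\text{otherwise,}\end{cases} \tag{4}$$

with $\theta_i$ and $q_i$ held constant.

*Phase 2.* Keep one attacker $A_i$ with $\operatorname{dist}(T,R_i)<\delta$. Let $Z$ be the point of $R_i$ nearest to $T$, and write $A_i=(1-\theta)D_i+\theta Z$. With $\theta$ fixed, move $Z$ in pure pursuit at unit speed until $Z=T$.

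*Phase 3.* Until $\theta=1$, use

$$A_i=(1-\theta)D_i+\theta T,\qquad \dot\theta=\frac{(1-\alpha)\theta}{|T-D_i|}. \tag{5}$$

Phase 1 applies Isaacs' geometric method, in sampled form as in [11], to the virtual attackers. It pushes $\mathcal U$ away from the line at nearly unit speed. The leader belongs to $\mathcal U$ and is slower, so this phase must end. The dependence on blue's current velocities is removed in Appendix B.

## IV. Launch Delay and Limits of the Solution

### A. The Latest Launch Time

Suppose that the defenders remain inactive at a fixed point $W$ until a given time $t_0\ge0$. Define

$$\Lambda(y)=\max\{\rho-|x-y|:B(x,\rho)\text{ is free at time }0\}. \tag{6}$$

**Theorem 3.** *In the planar salvo game with launch at time $t_0$ from the fixed point $W$, blue wins if $t_0\le\Lambda(W)$, and red wins otherwise.*

*Proof.* See Appendix C.

Since $\mathcal F=\{\Lambda\ge0\}$, the set $\mathcal F$ consists exactly of the positions from which a wingman that fires at once can save the leader.

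### B. Limits of the Solution

**Theorem 4.** *Let $N=2$.*

*(a) Suppose that either defender may intercept either attacker, each interception using up one defender. For every $\alpha\in(0,1)$, blue wins from some planar salvo state with $\mathcal C\cap\mathcal V=\emptyset$.*

*(b) Keep the fixed pairing and play in $\mathbb R^3$. For all $\alpha$ sufficiently close to $1$, blue wins from some salvo state with $\mathcal C\cap\mathcal V=\emptyset$.*

*(c) Keep the fixed pairing and the plane, and allow $D_1\ne D_2$ initially. For all $\alpha$ sufficiently close to $1$, there is a state from which blue wins, although red can defeat every leader path announced in advance.*

*Proof.* See Appendix C.

In each case blue keeps two routes open, observes the attackers once, and takes the route that they have uncovered.

## V. Examples

Let $\alpha=1/2$, $W=(0,0)$, $A_1=(8,4)$, $A_2=(8,-4)$, and $T=(\xi,0)$ with $\xi>0$. The cell $\mathcal V$ is a wedge whose rightmost point is $(5,0)$. The leftmost point of $\mathcal C$ is $(2\xi/3,0)$. Hence blue wins exactly when $\xi\le7.5$.

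Take $\xi=8$. Then $|T-W|-|T-A_i|=4$, which is less than $\alpha|A_i-W|=\sqrt{20}$. The leader could therefore survive either attacker alone. By Theorem 1, no maneuver lets it survive both. With height measured along the first axis, the lowest disc has center $(8-4/\sqrt3,\,0)$ and radius $8/\sqrt3$. Both attackers begin by flying toward its center.

Now take $\xi=7$. The maximum in (6) is attained at $x=((20-2\sqrt{13})/3,\,0)$. The wingman may hold its fire for $\Lambda(W)=2\sqrt{13}-6\approx1.21$ time units, and no longer.

## VI. Conclusion

For planar salvo defense with equal missile speeds and a fixed pairing, condition (2) is necessary and sufficient for survival. A constant heading suffices for the leader, and two attackers suffice for red. Theorem 4 shows that the pairing, the dimension, and the common launch point all matter. The exact winning regions of those three variants remain open here, as does the Game of Degree for the miss distance with a freely maneuvering leader.

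## Appendix A. Geometry of Clear Discs

Throughout, $A_i\ne D_i$ for all $i$, and $\kappa=(1+\alpha)/(1-\alpha)$. A reachable disc of positive radius has $T$ in its interior. Contracting a reachable disc toward $T$ gives a reachable disc contained in the original one.

**Lemma 1.** *Let $B(x,\rho)$ be reachable, and let $e\ge0$ satisfy $\operatorname{dist}(x,R_i)\ge\rho-e$ for all $i$. Then $\Psi\le\operatorname{ht}(x)-\rho+\kappa e$. Moreover, $\Psi$ is a continuous function of the state.*

*Proof.* If $e\ge(1-\alpha)\rho$, use $\Psi\le\operatorname{ht}(T)\le\operatorname{ht}(x)+\alpha\rho$. Otherwise put $s=e/((1-\alpha)\rho)$, $x'=x+s(T-x)$, and $\rho'=(1-s)\rho$. Then

$$\operatorname{dist}(x',R_i)\ge\rho-e-s\alpha\rho=\rho',$$

so $B(x',\rho')$ is clear. Also $\operatorname{ht}(x')-\rho'\le\operatorname{ht}(x)-\rho+s(1+\alpha)\rho$, which is the claimed bound.

The function $\operatorname{dist}(x,R_i)$ is continuous in $(x,A_i,D_i)$. Along a convergent sequence of states, clear discs are bounded and their limits are clear. Hence $\Psi$ is lower semicontinuous. Conversely, take a lowest disc of the limit state and increase its radius by $|T_n-T|/\alpha$, where $T_n$ is the leader's position in the $n$th state. The new disc is reachable in that state and satisfies the hypothesis above with $e\to0$. Hence $\Psi$ is upper semicontinuous. $\square$

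The next lemma is where the plane and the shadows are used.

**Lemma 2.** *Let all the defenders lie on or below a horizontal line. Let two clear discs of positive radius be tangent to the line from above at distinct points $w_0,w_1$, and let $w$ lie strictly between these points. Then there is a clear disc $B(x,\rho)$, tangent to the line from above at $w$, with $|x-T|<\alpha\rho$. It meets the shadows at most in $w$ and in one boundary point $p$ above the line.*

*Proof.* Both given discs have $T$ in their interior, and neither contains the other. Their circles therefore cross at two points above the line. The midpoint $m$ of $w_0w_1$ has equal power with respect to the two circles. So it is collinear with the crossing points, and its distances to them have product $|w_0-w_1|^2/4$. The farther crossing point $p$ thus satisfies $|p-m|>|w_0-w_1|/2$.

Choose coordinates with $p=(0,k)$, $k>0$, and $w_j=(u_j,0)$, $u_0<u_1$. The last inequality becomes

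$$u_0u_1>-k^2. \tag{7}$$

Let $B_u$ be the disc that is tangent to the line at $(u,0)$ and has $p$ on its boundary. Its radius and center are

$$\rho(u)=\frac{u^2+k^2}{2k},\qquad x(u)=(u,\rho(u)).$$

The given discs are $B_{u_0}$ and $B_{u_1}$. For a point $y=(\xi,\eta)$, define

$$\pi_y(u)=\rho(u)^2-|y-x(u)|^2=\Big(\frac\eta k-1\Big)u^2+2\xi u+k\eta-\xi^2-\eta^2. \tag{8}$$

The discriminant of this polynomial is $\Delta_y=4\eta|y-p|^2/k$.

*Step 1: the intermediate discs are reachable.* Write $T=(\xi,\eta)$. We have $\eta>0$, and $\pi_T>0$ at $u_0$ and $u_1$. We claim that $\pi_T>0$ on $[u_0,u_1]$. If $\eta\le k$, this follows from concavity. If $\eta>k$ and the claim fails, both roots of $\pi_T$ lie in $(u_0,u_1)$. Their product is

$$\frac{k(k\eta-\xi^2-\eta^2)}{\eta-k}\le-k\eta<-k^2.$$

The roots then have opposite signs and $u_0u_1<-k^2$, contrary to (7).

On $[u_0,u_1]$ we now have $(\sqrt{\pi_T})''=-\Delta_T/(4\pi_T^{3/2})\le0$. Therefore $\sqrt{\pi_T(u)}-\sqrt{1-\alpha^2}\,\rho(u)$ is strictly concave. It is nonnegative at both endpoints, because the given discs are reachable. So it is positive between them, which says that $|x(u)-T|<\alpha\rho(u)$.

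*Step 2: the intermediate discs avoid the shadows.* Let $w=(u,0)$, and suppose that $y=(\xi,\eta)\in R_i\cap B_u$ with $y\notin\{p,w\}$. Then $\eta>0$, $\Delta_y>0$, and

$$\pi_y(u_0)\le0,\qquad\pi_y(u)\ge0,\qquad\pi_y(u_1)\le0.$$

Since $\pi_y$ is not identically zero, it must be strictly concave. Hence $\eta<k$, and its maximizer $\bar u(y)=k\xi/(k-\eta)$ lies in $(u_0,u_1)$.

Move $y$ outward along $R_i$. Its height increases without bound, because $D_i$ is on or below the line. While $\eta<k$, the maximum of $\pi_y$ is positive, since $\Delta_y>0$. The values $\pi_y(u_0)$ and $\pi_y(u_1)$ stay nonpositive, since the given discs are clear. By continuity, $\bar u(y)$ stays in $(u_0,u_1)$. It follows that $\xi\to0$ as $\eta\to k$, so $R_i$ passes through $p$.

Thus $R_i$ contains $p+s(\bar u,-k)$ for all small $s>0$, with a fixed $\bar u\in(u_0,u_1)$. These points are not interior to $B_{u_j}$, so $(\bar u,-k)\cdot(x(u_j)-p)\le0$. Equivalently,

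$$u_j^2-2\bar uu_j-k^2\ge0,\qquad j=0,1.$$

Since $u_0<\bar u<u_1$, we obtain

$$u_0\le\bar u-\sqrt{\bar u^2+k^2}<0<\bar u+\sqrt{\bar u^2+k^2}\le u_1 .$$

Hence $u_0u_1\le-k^2$, again contrary to (7). So $B_u$ has all the stated properties. $\square$

**Lemma 3.** *Let $\mathcal O$ be the open set of states in which $T$ is on no shadow and every defender has height less than $\Psi$. On $\mathcal O$, the lowest disc is unique and depends continuously on the state. Its radius is at least $\frac12\min_i\operatorname{dist}(T,R_i)$.*

*Proof.* Put $r=\min_i\operatorname{dist}(T,R_i)$. The disc $B(T,r)$ is clear, so a lowest disc $B(x,\rho)$ satisfies

$$\operatorname{ht}(T)-(1+\alpha)\rho\le\Psi\le\operatorname{ht}(T)-r.$$

This gives the bound on the radius.

Every lowest disc is tangent from above to the line at height $\Psi$. Its point of tangency is on no shadow. Indeed, the defenders are strictly below this line, so a shadow through that point would continue into the interior of the disc.

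Suppose that there are two lowest discs. We first find a lowest disc $B=B(x,\rho)$ with $|x-T|<\alpha\rho$ that meets the shadows at most in one boundary point $p$ above the line. If the two points of tangency differ, Lemma 2 provides it.

If they coincide, average the two centers and the two radii. Apart from the point of tangency, the resulting disc lies in the interior of the larger one, so it meets no shadow. Equality in $|x-T|\le\alpha\rho$ would force $|x_0-x_1|=\alpha|\rho_0-\rho_1|$, whereas $|x_0-x_1|=|\rho_0-\rho_1|\neq0$. In this case let $p$ be the top point of the disc.

Now dilate $B$ about $p$ by a factor slightly larger than one. The disc remains reachable. A shadow through $p$ lies in the closed half-plane that is bounded by the tangent at $p$ and does not contain $B$, so it still misses the interior. The other shadows are at positive distance from $B$. The dilated disc is therefore clear, and it reaches below height $\Psi$. This is a contradiction.

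Finally, by Lemma 1, a limit of lowest discs is a lowest disc of the limit state. Uniqueness then gives continuity. $\square$

**Lemma 4.** *In a salvo state, $W\notin\mathcal U$ implies $W\notin\operatorname{conv}\mathcal U$.*

*Proof.* Let $\mathcal U_s$ be the union of the clear discs of radius at most $s$. These compact sets increase from $\mathcal U_0=\{T\}$ to $\mathcal U$. Contraction toward $T$ shows that the Hausdorff distance between $\mathcal U_s$ and $\mathcal U_{s'}$ is at most $2|s-s'|$.

Suppose that $W\in\operatorname{conv}\mathcal U$, and take the least $s$ with $W\in\operatorname{conv}\mathcal U_s$. Since $W\ne T$, we have $s>0$, and $\mathcal U_s$ contains a clear disc of positive radius. So $T$ is interior to $\mathcal U_s$.

By minimality, $W$ is on the boundary of $\operatorname{conv}\mathcal U_s$. Take a supporting line through $W$ and regard $\mathcal U_s$ as lying above it. Since $W\notin\mathcal U_s$, the point $W$ lies strictly between two points of $\mathcal U_s$ on this line. These are points of tangency of clear discs of positive radius. All the defenders are on the line, so Lemma 2 gives a clear disc containing $W$. This contradicts $W\notin\mathcal U$. $\square$

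## Appendix B. Proofs for the Salvo Game

**Proof of Theorem 2.** Initially the defenders have negative height. Let $H$ be the initial height of $T$, and set

$$\bar t=\frac H{1-\alpha}+1,\qquad \beta=e^{-8\bar t/\varepsilon}\min_i|A_i(0)-D_i(0)|.$$

Take $h\le\min(1,\varepsilon/8)$ and let $t_m=mh$.

*No interception in Phase 1.* The control (4) is admissible because $0\le\theta_i\le1$. Put $b_i=A_i-D_i$. On $[t_m,t_{m+1}]$ we have $|\dot b_i|\le2\theta_i\le4|b_i(t_m)|/\varepsilon$. Hence

$$|b_i(t)|\ge\big(1-4(t-t_m)/\varepsilon\big)|b_i(t_m)|\ge e^{-8(t-t_m)/\varepsilon}|b_i(t_m)|.$$

So $|b_i|\ge\beta$ throughout Phase 1, up to time $\bar t$.

*One sampling step.* Let $\mathcal K$ be the set of states in which every player is within $\bar t$ of its initial position and, for all $i$,

$$|b_i|\ge\beta,\qquad\operatorname{dist}(T,R_i)\ge\delta,\qquad\Psi\ge\operatorname{ht}(D_i)+\varepsilon.$$

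This is a compact subset of $\mathcal O$, and it does not depend on $h$.

Consider a step that starts in $\mathcal K$ with lowest disc $B(x^*,\rho^*)$. For small $h$ it ends in $\mathcal O$. Let $B(x,\rho)$ be the lowest disc at its end. By Lemma 3 and compactness, $\rho^*\ge\delta/2$ and

$$|x-x^*|+|\rho-\rho^*|\le\omega,$$

where $\omega=\omega(h)\to0$ uniformly over $\mathcal K$ and over blue's controls. Let $R_i$, $D_i$, and $b_i$ refer to the start of the step. We claim that, for small $h$,

$$\operatorname{dist}(x,R_i)\ge\rho+h-c\,\omega h,\qquad c=8/\delta+4/\varepsilon. \tag{9}$$

If $\theta_i=0$, then $|Z_i-D_i|<\varepsilon/2$ and $|x^*-D_i|\ge\rho^*+\varepsilon$. So $\operatorname{dist}(x^*,R_i)\ge\rho^*+\varepsilon/2$, and (9) follows once $\omega+h\le\varepsilon/2$.

If $\theta_i>0$, then $Z_i=D_i+b_i/\theta_i$. Let $y=D_i+sb_i$ be the point of $R_i$ nearest to $x$. Projection onto a ray is nonexpansive, so $|y-Z_i|\le\omega$. Consequently

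$$|s\theta_i-1|=\frac{|y-Z_i|}{|Z_i-D_i|}\le\frac{2\omega}\varepsilon.$$

Let $\Delta D_i$ be the displacement of $D_i$ during the step. By (4), the point with the same parameter $s$ on the new shadow is

$$y^+=y+hq_i+(s\theta_i-1)(hq_i-\Delta D_i).$$

The last term has norm at most $4\omega h/\varepsilon$.

The vectors $x-y$ and $x^*-Z_i$ differ by at most $2\omega$, and the second has length at least $\delta/2$. So $|x-y|>h$ for small $h$, and the unit vector along $x-y$ differs from $q_i$ by at most $8\omega/\delta$. Since $B(x,\rho)$ is clear at the end of the step,

$$\rho\le|x-y^+|\le|x-y|-h+c\,\omega h.$$

This proves (9).

The leader moves at most $\alpha h$, so $B(x,\rho+h)$ is reachable at the start of the step. Lemma 1 and (9) give

$$\Psi(t_{m+1})\ge\Psi(t_m)+(1-\kappa c\,\omega)h. \tag{10}$$

Fix $h$ so small that the preceding estimates hold and $\kappa c\,\omega\le\varepsilon/\bar t$.

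*Phase 1 ends.* We show by induction that every sampling time of Phase 1, including the last, satisfies

$$t_m\le\bar t,\qquad\Psi(t_m)\ge2\varepsilon+(1-\varepsilon/\bar t)\,t_m\ge t_m+\varepsilon. \tag{11}$$

This holds for $m=0$. Suppose that it holds at $t_m$. Since $\Psi\le\operatorname{ht}(T)\le H+\alpha t_m$, we get $t_m<\bar t-1$. The defenders have height at most $t_m$. So if Phase 1 continues, the state is in $\mathcal K$, and (10) yields (11) at $t_{m+1}$.

Hence Phase 1 ends before time $\bar t$. By (11), $|T-D_i|\ge\varepsilon$ for all $i$ at that moment.

*Phase 2.* The point $Z$ reaches $T$ within time $\delta/(1-\alpha)=\varepsilon/6$. Meanwhile $|Z-D_i|\ge\varepsilon-\delta-\varepsilon/3\ge\varepsilon/2$. At the start of this phase, $|b_i|\ge\beta$ and $|Z-D_i|$ is bounded above. Thus $\theta\ge\theta_0$ for a constant $\theta_0>0$ independent of blue's controls, and $|b_i|\ge\theta_0\varepsilon/2$ throughout the phase.

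*Phase 3.* The speed required by (5) is at most $(1-\theta)+\alpha\theta+(1-\alpha)\theta=1$. With $\ell=|T-D_i|$,

$$\Big|\frac d{dt}\ln\ell\Big|\le\frac{1+\alpha}\ell=\kappa\frac d{dt}\ln\theta.$$

While $\theta\le1$, the distance $\ell$ therefore stays within a factor $\theta_0^{-\kappa}$ of its value at the start of the phase. The upper bound on $\ell$ shows that $\theta$ reaches $1$ in bounded time, and then $A_i=T$. The lower bound shows that $|b_i|=\theta\ell$ stays bounded away from zero.

We have shown that capture occurs in bounded time. The capturing attacker always stays at least some $\beta'>0$ from its defender, with $\beta'$ independent of blue's controls.

*Information.* Use the motion just constructed as a guide, in the manner of [14]. Each real attacker waits for a time $\sigma<(1-\alpha)\beta'/3$ and then follows its guide with delay $\sigma$. When the guide captures $T$, the real attacker is within $\sigma$ of $T$, and it has always been at least $\beta'-\sigma$ from its defender. Pure pursuit completes the capture within time $\sigma/(1-\alpha)$. During this time the distance to the defender falls by at most $2\sigma/(1-\alpha)$, so it remains positive. This strategy does not use blue's current velocities. $\square$

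**Proof of Theorem 1.** (a) Take a point of $\mathcal C\cap\mathcal V$. The set $\mathcal V$ is convex and contains $W$, and $W$ is not interior to $\mathcal C$. So the segment from that point to $W$ contains a point $x\in\partial\mathcal C\cap\mathcal V$.

The leader and the defenders fly straight to $x$, arrive at time $\rho=|x-W|$, and stay together. For $t\le\rho$,

$$|T(t)-A_i(t)|\ge|x-A_i(0)|-\rho+(1-\alpha)(\rho-t). \tag{12}$$

The right side is positive for $t<\rho$. From time $\rho$ on, an attacker that reaches $T$ is intercepted at that instant. So blue wins.

If $\mathcal C$ meets the interior of $\mathcal V$, then $x$ can be chosen in that interior. Let the leader fly to $x$ and stop. Let $D_i$ move as the mirror image of $A_i$ in the perpendicular bisector of $W$ and $A_i(0)$. Up to time $\rho$, (12) gives a positive lower bound on $|T-A_i|$. The attacker is intercepted if it touches the bisector. After time $\rho$, it therefore stays at least as far from $T$ as the bisector is from $x$.

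(b) Suppose that $W$ lies in a free disc. Contract this disc toward $T$ until $W$ is on its boundary. The resulting disc $B(x,\rho)$ is free and has $\rho=|x-W|$, so $x\in\mathcal C\cap\mathcal V$.

Thus $\mathcal C\cap\mathcal V=\emptyset$ implies $W\notin\mathcal F$, and hence $W\notin\mathcal U$. By Lemma 4, a line strictly separates $W$ from $\mathcal U$. Theorem 2 applies. $\square$

## Appendix C. Proofs for Launch Delay and the Counterexamples

**Proof of Theorem 3.** If $t_0\le\Lambda(W)$, take a maximizing disc $B(x,\rho)$ in (6). The leader and all the defenders can be at $x$ at time $\rho\ge t_0+|x-W|$. Blue wins by (12), as before.

Now let $t_0>\Lambda(W)$. It suffices to find a point $W'\notin\mathcal F$, different from every $A_i$, with $|W'-W|\le t_0$. Red then pretends that the defenders start from $W'$ at time $0$ and arrive at $W$ at time $t_0$. Lemma 4 and Theorem 2 give capture in that game, and hence in the real one.

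If $\Lambda(W)<0$, take $W'=W$. Otherwise $t_0>0$. Since $\mathcal F$ is closed, it is then enough to show that $B(W,t_0)\not\subset\mathcal F$.

If $|A_i-W|<t_0$ for some $i$, consider $A_i+s(A_i-T)$ for small $s>0$. Any reachable disc containing this point has $A_i$ in its interior. So the point is not in $\mathcal F$.

It remains to treat the case $|A_i-W|\ge t_0$ for all $i$. Suppose that $\Lambda\ge0$ on $B(W,t_0)$. Choose $k$ with $\Lambda(W)/t_0<k<1$, and let $y$ minimize the continuous function $\Lambda(y)+k|y-W|$ on that disc. Comparison with $W$ gives

$$0\le\lambda:=\Lambda(y)<k\,(t_0-|y-W|).$$

Hence $y$ is an interior point of the disc, and $\lambda<|y-A_i|$ for all $i$.

A maximizing disc $B(x,\rho)$ for $\Lambda(y)$ has $\rho=\min_i|x-A_i|$, so $x\ne y$. Its center lies in each of the discs $E_i=\{x:|x-T|\le\alpha|x-A_i|\}$ and satisfies

$$g_i(x):=|x-A_i|^2-(|x-y|+\lambda)^2\ge0.$$

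Each $g_i$ is concave, and $g_i(y)>0$. If there were two maximizing centers, their midpoint would be interior to every $E_i$. Moving it slightly toward $y$ would make every $g_i$ positive. This would give a free disc with value larger than $\lambda$. So the maximizer is unique.

By Danskin's theorem [15], a maximum of continuously differentiable functions over a compact parameter set is differentiable where the maximizer is unique, with the gradient of the maximizing function. Apply this to the free discs near the maximizing one. It shows that $\Lambda$ has a gradient of norm one at $y$. Since $k<1$, this contradicts the minimality of $y$. $\square$

**Proof of Theorem 4.** We repeatedly use the following observation. If a missile cannot reach $x$ by time $\rho$, it cannot meet, up to that time, any player who will be at $x$ at time $\rho$.

(a) Take $W=(0,0)$, $T=(0,1)$, $A_1=(0,e)$ with $e>0$ small, and $A_2=(0,-10)$. Since $A_1$ is strictly between $W$ and $T$, no free disc contains $W$. So $\mathcal C\cap\mathcal V=\emptyset$.

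The two defenders fly toward $x^\pm=(\pm\alpha/2,1)$, which they can reach at time $t^*=\sqrt{1+\alpha^2/4}$. The leader waits until time $1/2$. At that time $A_1$ cannot be within $t^*-1/2$ of both $x^+$ and $x^-$. For $e=0$, this would place it on both segments $Wx^\pm$ at distance $1/2$ from $W$. For small $e$, the assertion follows by compactness.

The leader flies to a point $x^\pm$ that $A_1$ cannot reach by time $t^*$, and one defender joins it there. The other defender arrives by time $t^*+\alpha$. If $A_1$ is intercepted at any earlier moment, the remaining defender joins the leader directly. In either case this happens before $A_2$ can arrive. So blue wins.

*A relay argument.* For (b) and (c), call a state *loose* if, for $(i,j)=(1,2)$ or $(2,1)$, there is a closed ball $B=B(x,\rho)$ with

$$T,\,D_i\in\operatorname{int}B,\qquad A_i\notin B,\qquad A_j\notin\operatorname{conv}(B\cup\{D_j\}).$$

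By strict separation, a larger ball $B(x',\rho')$ has $B$ and $D_j$ in its interior and misses $A_j$. For $\alpha$ close to $1$, we have $|x-T|<\alpha\rho$ and $|x'-x|<\alpha(\rho'-\rho)$. The leader then meets $D_i$ at $x$ at time $\rho$. The two fly together to meet $D_j$ at $x'$ at time $\rho'$. By the observation above, blue wins. The same plan works from all nearby states.

Suppose that blue has a fixed opening maneuver, with leader speed at most $1$, during which the attackers cannot come near the leader. Suppose also that it ends in a loose state wherever the attackers have moved. The possible final positions of the attackers form a compact set, so finitely many of the above plans cover them. Hence blue wins for all $\alpha$ close to $1$ and from all nearby initial states. A pair removed during the opening can be treated as still present.

(b) Take $W=(-1,0,0)$, $T=(1,0,0)$, $A_1=(0,a,0)$, and $A_2=(0,-a,0)$. For any ball, the function $\pi(y)=\rho^2-|y-x|^2$ satisfies

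$$\pi(A_1)+\pi(A_2)=\pi(T)+\pi(W)+2(1-a^2).$$

So for $0<a<1$, every ball containing $T$ and $W$ has an attacker in its interior, and $\mathcal C\cap\mathcal V=\emptyset$. By the relay argument, it suffices to give an opening for $a=1$.

For a short time $s$, the leader waits while $D_1$ and $D_2$ fly to $(-1,0,s)$ and $(-1,0,-s)$. Let $\zeta_1,\zeta_2\in[-s,s]$ be the final third coordinates of the attackers. By symmetry, assume $\zeta_1+\zeta_2\le0$. For $y=(\xi,\eta,\zeta)$, put

$$g(y)=\zeta-\tfrac12(\zeta_1-\zeta_2)\eta+\tfrac12s\xi-\tfrac14s,\qquad B=\{y:1-|y|^2+12g(y)\ge0\}.$$

We have $g(T)=g(D_1)=s/4$, so $T$ and $D_1$ are interior to $B$. At each attacker, $g\le-s/4+O(s^2)$ and $1-|y|^2\le2s$. So both attackers are outside $B$ for small $s$.

Let $n$ be the vector from the center of $B$ to $A_2$. Then $n\cdot(y-A_2)<0$ for all $y\in B$. As $s\to0$, we have $n\to(0,1,-6)$ and $n\cdot(D_2-A_2)\to-1$. All these estimates are uniform in the attackers' moves. For a fixed small $s$, the final state is therefore always loose.

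(c) Take

$$T=(2,4),\quad A_1=(-3,8.95),\quad D_1=(2,0),\quad A_2=(0,0),\quad D_2=(-6,0).$$

In an opening of duration $1$, move $T$ to $(1,4)$, $D_1$ to $(2,1)$, and $D_2$ to $(-6,1)$. Afterwards, $A_1$ has second coordinate at least $7.95$.

If $A_2$ has second coordinate less than $1$, use $i=1$ and a disc centered at $(2,3)$ with radius slightly larger than $2$. The state is loose.

Otherwise $A_2=(0,1)$. Use $i=2$ and the disc centered at $(-3.01,3.8)$ with radius $4.1$. The squared distances from its center to $T$, $D_2$, and $A_2$ are $16.1201$, $16.7801$, and $16.9001$, while $4.1^2=16.81$. The disc and $D_1$ have second coordinates at most $7.9$. This state is loose too. Hence blue wins for $\alpha$ close to $1$.

Now let the leader announce a path $\gamma$, and let $T,A_i,D_i$ denote the initial positions. The discs $G_t=B(\gamma(t),t)$ are nested, contain $T$, and exhaust the plane. If $A_i\in G_t$ and $D_i\notin G_t$ for some $i$ and $t$, then that attacker flies to $\gamma(t)$ and cannot be intercepted on the way.

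Suppose that this never occurs, and let $t$ be the first time with $D_2\in G_t$. Then $A_2$ is not interior to $G_t$. Since $A_2$ is strictly between $D_1$ and $D_2$, we have $D_1\notin G_t$, and hence $A_1\notin G_t$.

The circle with center $(-3,4)$ and radius $5$ passes through $T$, $A_2$, and $D_2$, and it encloses $A_1$. Consider the affine function

$$f(y)=\big(t^2-|y-\gamma(t)|^2\big)-\big(25-|y-(-3,4)|^2\big).$$

It is nonnegative at $T$ and $D_2$, nonpositive at $A_2$, and negative at $A_1$. But the segments $TD_2$ and $A_1A_2$ cross at an interior point of both, which is a contradiction. So red defeats every announced path. $\square$

## References

[1] E. Garcia, D. W. Casbeer, D. Tran, and M. Pachter, "A differential game approach for beyond visual range tactics," arXiv preprint, September 2020.

[2] R. Isaacs, *Differential Games*. New York: Wiley, 1965.

[3] E. Garcia, D. W. Casbeer, and M. Pachter, "Escape regions of the active target defense differential game," arXiv:1504.07900, 2015.

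[4] E. Garcia, D. W. Casbeer, and M. Pachter, "Design and analysis of state-feedback optimal strategies for the differential game of active defense," *IEEE Transactions on Automatic Control*, vol. 64, no. 2, pp. 553–568, 2019.

[5] E. Garcia, D. W. Casbeer, and M. Pachter, "The complete differential game of active target defense," arXiv:2002.04054, 2020.

[6] L. Liang, F. Deng, Z. Peng, X. Li, and W. Zha, "A differential game for cooperative target defense," *Automatica*, vol. 102, pp. 58–71, 2019.

[7] D. W. Casbeer, E. Garcia, and M. Pachter, "The target differential game with two defenders," *Journal of Intelligent & Robotic Systems*, vol. 89, 2018.

[8] M. Chen, Z. Zhou, and C. J. Tomlin, "Multiplayer reach-avoid games via pairwise outcomes," arXiv:1611.00450, 2016.

[9] P. Fan, S. Zhang, C. Zhai, and W. Xia, "Distributed attacker assignment and interception control in multi-agent target-attacker-defender games," arXiv:2610.32244, 2026.

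[10] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," arXiv:2111.09205, 2021.

[11] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371, 2026.

[12] "Helly numbers of reach-avoid games," arXiv:2612.25999, 2026.

[13] A. Ratnoo and T. Shima, "Line-of-sight interceptor guidance for defending an aircraft," *Journal of Guidance, Control, and Dynamics*, vol. 34, no. 2, 2011.

[14] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. New York: Springer, 1988.

[15] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*. Berlin: Springer, 1967.
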